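# THE PROPER REPAIR DIMENSION BEYOND THE DOMAIN BOUND: SECTIONS OF THE CUBE, A SHARP RADIUS BOUND, AND NEW DOMAIN-MINIMAL SEPARATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proper repair dimension $\mathrm{PRD}(V)$ of a nonempty class $V\subseteq\{0,1\}^n$ is known to be at most the number of non-constant coordinates, with equality exactly for subcubes. We extend this equality theorem to the stronger, elementary bound $\mathrm{PRD}(V)\le\dim V$, where $\dim V$ is the real affine dimension. Equality holds for $V$ and all its restrictions if and only if $\operatorname{conv}V=\operatorname{aff}V\cap[0,1]^n$. If the latter polytope is simple, equality for $V$ alone suffices, and the subcube theorem is a special case.

We then consider classes on $n$ points with Hamming radius at most $r$ and dual Helly number at most $K$. We prove $\mathrm{PRD}\le r(K-1)$, which is attained whenever $n\ge rK$. In the opposite range, where $rK\ge C(\varepsilon)n$, $K\ge n^\varepsilon$ and $r<n$, the maximum is exactly $n-1$. In particular, $\mathrm{PRD}=n-1$ is possible with Littlestone dimension and dual Helly number both $O(\sqrt n)$.

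We also prove that for $n\ge3$ the one-hot class is, up to translation, the only class of $n$ concepts on $n$ points with $\mathrm{PRD}=n-1$, answering an open question. Finally, as $n\to\infty$ almost every class has $\mathrm{Ldim}<\mathrm{PRD}=n-1$.

## 1. Introduction

**The dimension.** Let $V\subseteq\{0,1\}^n$ be nonempty, and put $V_{x,b}=\{g\in V:g(x)=b\}$. Li's *proper repair dimension* [2] is $0$ for a singleton and otherwise satisfies

$$\mathrm{PRD}(V)=1+\min_{h\in V}\ \max_{x:\,V_{x,1-h(x)}\ne\emptyset}\mathrm{PRD}\big(V_{x,1-h(x)}\big).\tag{1}$$

This is the length of a game under optimal play. In each round a learner names a *live* concept, meaning a member of $V$ consistent with the labels revealed so far. An adversary then reveals a label that contradicts it and leaves some concept live. Equivalently, PRD is the optimal number of counterexamples in learning with proper equivalence queries [3, 5].

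**What is known.** Li proves $\mathrm{Ldim}(V)\le\mathrm{PRD}(V)\le|V|-1$, where Ldim is the Littlestone dimension. Let $\operatorname{free}(V)$ be the set of coordinates on which $V$ is not constant. The main theorem of [1] is

$$\mathrm{PRD}(V)\le|\operatorname{free}(V)|,\quad\text{with equality if and only if $V$ is a subcube.}\tag{2}$$

Every class except the full cube therefore has $\mathrm{PRD}\le n-1$. As [1] observes, the one-hot class $\{e_1,\dots,e_n\}$ attains this value with $\mathrm{Ldim}=1$ for $n\ge2$.

The general bounds from query learning involve the *dual Helly number* $K$, also called the strong consistency dimension. For $|V|\ge2$, Balcázar, Castro, Guijarro and Simon [4] give $K-1\le\mathrm{PRD}(V)=O(K\log|V|)$. Hanneke, Livni and Moran [5] give $\mathrm{PRD}(V)=O(\mathrm{Ldim}(V)\,K\log K)$. Bounds by linear dimension are familiar for related parameters [6, 7].

**What that leaves open.** The equality theorem (2) does not reach classes that satisfy a linear relation among their free coordinates, such as matchings, paths or the one-hot class itself. It also gives no information about the next value, $n-1$. The one-hot class attains that value through the lower bound $K-1$, and one might expect a class with $K$ and Ldim both much smaller than $n$ to fall well short of it. Finally, [1, Remark 6.3] asks whether the one-hot class is the unique extremal example of its size.

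**What is settled here.** Write $\dim V$ for the real affine dimension of $V$. An elementary argument gives $\mathrm{PRD}(V)\le\dim V\le\min\{|\operatorname{free}(V)|,|V|-1\}$. We claim no novelty for this inequality. Our results are the following.

- **The equality cases** (Theorems 4.1 and 4.2). Equality $\mathrm{PRD}=\dim$ holds for $V$ and all its restrictions if and only if $\operatorname{conv}V=\operatorname{aff}V\cap[0,1]^n$. When the right-hand side is a simple polytope, the restrictions need not be tested. This contains (2), and it gives the exact PRD of every class defined by totally unimodular equations.
- **A radius bound** (Theorem 3.2). If $V$ lies in a Hamming ball of radius $r$, then $\mathrm{PRD}(V)\le r(K-1)$. For such classes, [4] and [5] give $O(rK\log(en/r))$ and $O(rK\log K)$. Our bound removes the logarithm and has the exact constant.
- **Domain-minimal separations** (Theorem 5.1). For fixed $\varepsilon>0$ and every $1\le m\le n^{1-\varepsilon}$, some class on $n$ points has $\mathrm{PRD}=n-1$, $\mathrm{Ldim}=O_\varepsilon(m)$ and $K=O_\varepsilon(n/m)$. The example of [1] is the case $m=1$. A product of $m$ one-hot classes has comparable parameters but reaches only $n-m$.
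- **The maximum on a fixed domain** (Corollary 5.3). With radius at most $r<n$ and dual Helly number at most $K$, the largest PRD is $r(K-1)$ when $rK\le n$. It is $n-1$ when $rK\ge C(\varepsilon)n$ and $K\ge n^\varepsilon$.
- **Uniqueness** (Theorem 4.5). We classify all classes with $\mathrm{PRD}=|V|-1$ and answer the question of [1] affirmatively.
- **Large domains** (Theorem 6.1). A proportion $1-o(1)$ of the classes on $n$ points have $\mathrm{PRD}=n-1$ and $\mathrm{Ldim}\le n-2$.

**Scope.** Classes are finite and binary, and learners are deterministic. We do not classify all classes with $\mathrm{PRD}=\dim$ without a condition on their restrictions, nor all classes with $\mathrm{PRD}=n-1$. The maximum in Corollary 5.3 is left undetermined outside the two stated ranges.

## 2. Preliminaries

A *pattern* is a partial map $\sigma$ from $[n]$ to $\{0,1\}$, and $V_\sigma$ is the set of members of $V$ that extend it. The pattern is *unrealisable* if $V_\sigma=\emptyset$. A *restriction* of $V$ is a nonempty $V_\sigma$, including $V$ itself.

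**Definition 2.1.** The *dual Helly number* $K(V)$ is the least $K\ge2$ such that every unrealisable pattern has an unrealisable subpattern on at most $K$ points. The *radius* $\operatorname{rad}(V)$ is the least radius of a Hamming ball containing $V$.

All these parameters, like PRD and Ldim, are unchanged by permuting coordinates and by *translations* $g\mapsto g\oplus v$, since these operations only rename points and labels.

Recall that $\mathrm{Ldim}(V)\ge t\ge1$ if and only if, for some $x$, both $V_{x,0}$ and $V_{x,1}$ are nonempty and have $\mathrm{Ldim}\ge t-1$. Induction gives the standard bounds

$$2^{\mathrm{Ldim}(V)}\le|V|,\qquad \mathrm{Ldim}(V)\le\operatorname{rad}(V).$$

For the second, note that the half disagreeing with the centre of the ball has smaller radius.

The following is a special case of the lower bound in [4].

**Lemma 2.2.** *If $z\notin V$ and all $n$ neighbours of $z$ belong to $V$, then $\mathrm{PRD}(V)\ge n-1$.*

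*Proof.* The adversary contradicts each hypothesis with a label of $z$. After at most $n-1$ rounds some point is unrevealed, and the neighbour of $z$ at that point is live. □

We use standard facts about polytopes from [10]. A *ridge* is a face of codimension two, and it lies in exactly two facets. A $k$-polytope is *simple* if each vertex lies on exactly $k$ facets. The facets containing a given proper face, possibly the empty one, are connected under adjacency across ridges, because they are the vertices of a face of the polar polytope.

## 3. The affine bound and the radius bound

**Proposition 3.1.** $\mathrm{PRD}(V)\le\dim V\le\min\{|\operatorname{free}(V)|,\,|V|-1\}$.

*Proof.* The set $V_{x,1-h(x)}$ lies in a hyperplane that misses $h$, so its dimension is less than $\dim V$. The first inequality follows from (1) by induction, and the second is immediate. □

This is the argument used over $\mathbb F_2$ for the eluder dimension of parities in [6]; see also [7].

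The next proof collects disjoint certificates. That idea comes from the classical bound on decision-tree depth by a product of certificate complexities [12].

**Theorem 3.2.** *Every nonempty class satisfies $\mathrm{PRD}(V)\le\operatorname{rad}(V)\,(K(V)-1)$.*

*Proof.* Put $K=K(V)$ and $r=\operatorname{rad}(V)$, and translate so that every member of $V$ has at most $r$ ones. The learner keeps a list of disjoint subsets of $[n]$, called *blocks*, which is initially empty. It maintains three conditions:

1. Every live concept has a $1$ in every block.
2. Every revealed point lies in a block.
3. Each block is either *open*, with at most $K$ points and no revealed $1$, or *closed*, with at most $K-1$ points, all revealed.

By condition 1 there are at most $r$ blocks, and every open block has an unrevealed point. Hence at most $r(K-1)$ points are ever revealed. Each round reveals a new point, so it suffices to maintain the three conditions.

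Let $A$ be the union of the blocks, and suppose that no live concept vanishes outside $A$. Then the revealed labels, together with zeros outside $A$, form an unrealisable pattern. Choose an unrealisable subpattern on at most $K$ points, and let $A'$ be the set of its points outside $A$. Every live concept has a $1$ in $A'$, so $A'$ may be added as an open block. This can be repeated at most $r$ times. Eventually some live $h$ vanishes outside the blocks, and the learner names $h$.

There are three possible answers.

- An answer outside the blocks has label $1$. Its point becomes a new closed block.
- An answer $0$ inside a block requires no change.
- An answer $1$ inside a block lies in an open block. There $h$ has a $1$ at some other point, which is still unrevealed. Replace the block by its revealed points, including the new one. There are at most $K-1$ of them, and they form a closed block.

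In each case the three conditions persist. □

## 4. Equality: the section characterisation

Put
$$P(V)=\operatorname{conv}V,\qquad Q(V)=\operatorname{aff}V\cap[0,1]^n .$$
Call $V$ a *section* if $P(V)=Q(V)$, and *tight* if $\mathrm{PRD}(V)=\dim V$. Up to affine isomorphism, the hulls of sections are the compressed, or 2-level, polytopes [8, Theorem 2.4].

The *slacks* are the $2n$ affine functions $g\mapsto g(x)$ and $g\mapsto1-g(x)$. They take only the values $0$ and $1$ on $V$. A facet of $P(V)$ is a *coordinate facet* if it is the zero set in $P(V)$ of a slack. We use three observations.

**(a)** $V$ is a section if and only if every facet of $P(V)$ is a coordinate facet. Indeed, within $\operatorname{aff}V$ the polytope $Q(V)$ is defined by the slack inequalities, and $P(V)$ by its facet inequalities.

**(b)** Every restriction of a section is a section. Indeed, $Q(V_\sigma)$ lies in the face of $Q(V)=P(V)$ cut out by $\sigma$, and that face is $P(V_\sigma)$.

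**(c)** If $\dim V\ge1$, then $V$ is tight if and only if every $h\in V$ lies outside some coordinate facet $F$ for which $V\cap F$ is tight. This follows from (1) and Proposition 3.1.

**Theorem 4.1.** *A nonempty class is a section if and only if all its restrictions are tight.*

*Proof.* ($\Rightarrow$) We use induction on the dimension, as in the treatment of pulling triangulations in [8]. In positive dimension every vertex misses some facet. By (a) this is a coordinate facet, and by (b) and induction its vertex set is tight. Thus every section is tight by (c), and (b) gives the assertion.

($\Leftarrow$) Again we use induction on $\dim V$. Classes of dimension at most one have at most two members and are sections. So let $\dim V\ge2$ and $P=P(V)$. By induction, the vertex set of each coordinate facet of $P$ is a section.

*Step 1. If a coordinate facet $F$ and a non-coordinate facet $G$ meet in a ridge $R$, then*
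$$V\setminus G=V\cap(F\setminus R).\tag{3}$$

Let $s$ be a slack defining $F$. Since $V\cap F$ is a section, some slack $t$ has zero set exactly $R$ within $F$. The zero set of $t$ in $P$ is a face that contains $R$ but not $F$, so it is $R$ or $G$. It cannot be $G$, which is not a coordinate facet. Hence $t=1$ on $V\setminus R$.

It follows that $t-s$ equals $1$ on $V\cap(F\setminus R)$ and $0$ on the rest of $V$. Its zero set is therefore a proper face of $P$ that contains $R$ and a vertex outside $F$. That face is $G$, which proves (3).

*Step 2. If $B$ is a non-coordinate facet, then every coordinate facet contains $V\setminus B$.*

Suppose not. Among the coordinate facets that do not contain $V\setminus B$, choose one whose intersection $E$ with $B$ is maximal under inclusion. The face $E$ may be empty. Let $\mathcal S$ be the set of coordinate facets that contain $E$ but do not contain $V\setminus B$. By maximality, $F\cap B=E$ for every $F\in\mathcal S$.

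The facets containing $E$ are connected across ridges. They include the nonempty set $\mathcal S$ and also $B\notin\mathcal S$. So there are facets $F\in\mathcal S$ and $G\notin\mathcal S$ that meet in a ridge $R\supseteq E$.

The nonempty set $V\cap(F\setminus R)$ is disjoint from $G$. It is also disjoint from $B$, because $F\cap B=E\subseteq R$. Thus $G$ does not contain $V\setminus B$. Since $G\supseteq E$ and $G\notin\mathcal S$, the facet $G$ is not a coordinate facet.

By (3), $V\setminus G$ is disjoint from $B$. Hence $B\subseteq G$, and so $B=G$. Now (3) gives $V\setminus B\subseteq F$, contradicting $F\in\mathcal S$.

*Conclusion.* If a non-coordinate facet $B$ existed, any $h\in V\setminus B$ would lie on every coordinate facet. By (c), $V$ would not be tight. Hence $V$ is a section by (a). □

For simple polytopes, tightness of $V$ alone is enough. The product structure in the following proof is related to the theorem of Kaibel and Wolff [9] that simple $0/1$-polytopes are products of simplices. Here, however, $Q(V)$ is not assumed to have integral vertices.

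**Theorem 4.2.** *If $Q(V)$ is simple, then $V$ is tight if and only if it is a section.*

*Proof.* One direction is Theorem 4.1. For the other, let $V$ be tight and use induction on $k=\dim V$, the case $k=0$ being trivial.

Call a facet $F$ of $Q=Q(V)$ *good* if $V\cap F$ is tight and has dimension $k-1$. In that case $F=Q(V\cap F)$, and $F$ is simple. By induction, all vertices of a good facet belong to $V$. By (c), good facets exist and have no common vertex.

Fix a good facet $F$ and a vertex $v$ of $F$. Choose slacks $s_1,\dots,s_k$ defining the facets through $v$, with $s_1$ defining $F$. They form affine coordinates on $\operatorname{aff}V$ with origin $v$, and the edges of $Q$ at $v$ run along the axes. For $i\ge2$ the $i$-th edge lies in $F$. It therefore ends at a member of $V$, where $s_i=1$.

Let $s$ be a slack defining a facet that misses $v$, and write $s=1+\sum_ia_is_i$.

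- Evaluating at the endpoints just found gives $a_i\in\{0,-1\}$ for $i\ge2$.
- At a member of $V\setminus F$ we have $s_1=1$, and all slacks are $0$ or $1$. So $a_1$ is an integer and $a_1\ge-1$.
- Since $s\le1$ along the first edge, $a_1\le0$.

Thus $Q$ is defined by the inequalities $s_i\ge0$ together with facet inequalities $\sum_{i\in I}s_i\le1$ for certain nonempty sets $I\subseteq[k]$. These sets cover $[k]$ because $Q$ is bounded. They are disjoint because each unit vector is a vertex and lies on only $k$ facets. So $Q$ is a product of simplices of positive dimension.

In such a product, a family of facets with no common vertex includes all the facets arising from one factor. Those facets together contain every vertex of $Q$. Applying this to the good facets shows that every vertex of $Q$ lies in $V$. □

Theorem 4.2 contains (2). If $\mathrm{PRD}(V)=|\operatorname{free}(V)|$, then $V$ is tight and $Q(V)$ is a face of the cube. That face is simple, so $V$ is its whole vertex set. Conversely, a subcube is a section of dimension $|\operatorname{free}(V)|$.

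**Corollary 4.3.** *Let $A$ be totally unimodular, let $c$ be integral, and suppose $V=\{g\in\{0,1\}^n:Ag=c\}$ is nonempty. Then $\mathrm{PRD}(V)=\dim V$.*

*Proof.* By the Hoffman–Kruskal theorem [11, Chapter 19], the polytope $\{y\in[0,1]^n:Ay=c\}$ has integral vertices. It therefore equals $P(V)$, and it contains $Q(V)$. So $V$ is a section. □

For example, the $q\times q$ permutation matrices have $\mathrm{PRD}=(q-1)^2$. The $k$-subsets of $[n]$ have $\mathrm{PRD}=n-1$ for $0<k<n$.

**Remark 4.4.** Theorem 4.1 does need the restrictions. Let
$$V=\Big\{(x,y)\in\{0,1\}\times\{0,1\}^4:\sum_i y_i=1+2x\Big\}.$$
The halves $x=0$ and $x=1$ are sections of dimension $3$, so $\mathrm{PRD}(V)=\dim V=4$. However, $(\tfrac12,1,1,0,0)$ lies in $Q(V)\setminus P(V)$.

We also obtain all equality cases of Li's bound. A point is *private* to $h\in V$ if $h$ differs there from every other member of $V$.

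**Theorem 4.5.** *Let $|V|=m\ge2$. Then $\mathrm{PRD}(V)=m-1$ if and only if every member has a private point. For $m=n\ge3$, these classes are exactly the $2^n$ translates of the one-hot class.*

*Proof.* Suppose $\mathrm{PRD}(V)=m-1$. For each $h$, (1) gives a point $x$ with $\mathrm{PRD}(V_{x,1-h(x)})\ge m-2$. That class has at least $m-1$ members, so $x$ is private to $h$.

Conversely, by answering at private points the adversary removes one concept per round, and the game lasts $m-1$ rounds.

For $m\ge3$, a point is private to at most one concept. If $m=n$, every point is therefore private to exactly one concept. Translating by the coordinatewise majority vector then gives the one-hot class. The majority vector also distinguishes the $2^n$ translates. □

This answers [1, Remark 6.3], without the hypothesis $\mathrm{Ldim}=1$ made there.

## 5. Domain-minimal classes with small dual Helly number

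By (2), a class that is not a subcube needs at least $t+1$ points to have $\mathrm{PRD}=t$. The following classes use exactly that many.

**Theorem 5.1.** *For every $\varepsilon\in(0,1]$ there is a constant $C$ such that, for all integers $n\ge1$ and $1\le m\le n^{1-\varepsilon}$, some $V\subseteq\{0,1\}^n$ satisfies*
$$\mathrm{PRD}(V)=n-1,\qquad \mathrm{Ldim}(V)\le\operatorname{rad}(V)\le Cm,\qquad K(V)\le Cn/m.$$

In a product of $m$ one-hot classes, the adversary loses one point in each factor. We will stop each factor slightly early and merge the unused points along a tree, so that only one point is lost in total. Auxiliary coordinates record which points were left unused. They ensure that the constraints for different plays do not interfere.

Implied constants below depend only on $\varepsilon$. The one-hot class settles any bounded range of $n$, so we assume that $n$ is large.

**The domain.** Put
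$$d=\lceil3/\varepsilon\rceil,\qquad b=\lceil(2n)^{1/d}\rceil,\qquad w_i=2(d-i)+1\quad(0\le i\le d),\qquad w=w_0 .$$
Then $b^d\ge2n$, $b^3=O(n/m)$ and $mb=o(n)$. Take a rooted tree with $m$ leaves, all at depth $d$, in which each node has at most $b$ children. It has $O(m)$ nodes. Leaves have height $0$ and the root has height $d$.

Let $\nu$ be an internal node of height $i$ with $c$ children. We associate with $\nu$ a code for patterns on $cw_{i-1}$ points of $[n]$:

1. List the labelled points in increasing order.
2. Write each labelled point as $d$ digits in base $b$.
3. Write each digit as a one-hot word of length $b$.
4. Repeat the resulting word $w+1$ times.

The codewords have a common length $O(cb)$ and a common weight $a_\nu=O(c)$. Distinct codewords differ in at least $2w+2$ places.

Give $\nu$ its own *group* $X_\nu\subseteq[n]$, with one point for each position of a codeword. These disjoint groups use $O(mb)=o(n)$ points in all. Divide the remaining points as evenly as possible into groups $X_\nu$ for the leaves, and put $a_\nu=0$ for each leaf. A leaf group has $O(n/m)$ points and at least $w$ points. The *home* of a point is the node whose group contains it.

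**Runs.** Fix an order of the nodes in which children precede parents. A *run* assigns to each node $\nu$ in turn a pattern $\varphi_\nu$, its *offer*, and an arbitrary set $S_\nu\subseteq\operatorname{dom}\varphi_\nu$ of size $w_i$, where $i$ is the height of $\nu$. The offers are determined as follows.

- At a leaf, $\varphi_\nu$ is zero on $X_\nu$.
- At an internal node, $\varphi_\nu$ equals $1-\varphi_\mu$ on $S_\mu$ for each child $\mu$. On $X_\nu$ it equals the codeword of the pattern just defined on the union of these sets $S_\mu$.

The points of $\operatorname{dom}\varphi_\nu\setminus S_\nu$ are said to be *revealed at $\nu$*, with the labels given by $\varphi_\nu$. Every point is revealed exactly once, except the single point of $S_{\rm root}$. The *outcome* of the run is the concept that has the revealed labels and takes the value $1-\varphi_{\rm root}$ at that last point.

Three facts follow from the definitions.

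- **(R1)** An assignment on $X_\nu$ that agrees with the labels revealed at $\nu$ differs from $\varphi_\nu$ in at most $w$ places of $X_\nu$.
- **(R2)** If $\lambda$ is the parent of $\nu$, at least two points of $S_\nu$ are revealed at $\lambda$, with labels opposite to $\varphi_\nu$. This holds because $|S_\lambda|=|S_\nu|-2$.
- **(R3)** The offer at an internal node is determined by its codeword, and it determines $S_\mu$ for each child $\mu$.

**Forbidden patterns.** Fix a run and a node $\nu$. Let $T_\nu$ be the smallest set of nodes with these two properties:

- It contains $\nu$ and the children of $\nu$.
- Whenever it contains $\mu\ne\nu$, it contains the path from $\mu$ down to the home of each point of $S_\mu$.

Then $T_\nu$ is a subtree rooted at $\nu$. Each $\mu\ne\nu$ brings in at most $wd$ nodes, all of smaller height. So each child of $\nu$ generates $O(1)$ nodes, and $|T_\nu|=O(b)$.

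The domain of the pattern $\pi_\nu$ is the union of $\operatorname{dom}\varphi_\nu$, the sets $S_\mu$ for $\mu\in T_\nu\setminus\{\nu\}$, and the groups of the internal nodes of $T_\nu$. On $\operatorname{dom}\varphi_\nu$ it equals $\varphi_\nu$. Each of its other points is revealed at a proper descendant of $\nu$, and $\pi_\nu$ gives it the revealed label.

Every point of $\operatorname{dom}\pi_\nu$ has its home in $T_\nu$. For internal $\nu$ the domain has $O(b^3)$ points, and for a leaf it is $X_\nu$. In both cases
$$|\operatorname{dom}\pi_\nu|=O(n/m).\tag{4}$$
A pattern is *forbidden* if it equals $\pi_\nu$ for some run and some node. We call $T_\nu$ its *tree*.

**Lemma 5.2.** *Two forbidden patterns whose trees meet either coincide and have the same tree, or disagree at two or more common points.*

*Proof.* Let the patterns be $\pi_\nu$ and $\pi'_{\nu'}$, where primes refer to the second run. Since the trees meet, we may assume that $\nu'$ is $\nu$ or a descendant of $\nu$. Then $\nu'\in T_\nu$.

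Suppose that $\varphi_\mu\ne\varphi'_\mu$ at a node $\mu$ of both trees. This node is internal, and by (R3) its two codewords are distinct. Both patterns are defined on all of $X_\mu$. By (R1) they disagree there in at least $(2w+2)-2w=2$ places. We may therefore assume that the offers agree at every common node.

If $\nu'\ne\nu$, both patterns are defined on $S_{\nu'}$, and there $\pi'_{\nu'}=\varphi'_{\nu'}=\varphi_{\nu'}$. By (R2), $\pi_\nu$ takes the opposite value at two of these points.

If $\nu'=\nu$, every common node $\mu\ne\nu$ has its parent in both trees. Hence $S_\mu=S'_\mu$ by (R3). The intersection of the trees thus has the defining properties of each, so the trees are equal, and so are the domains of the patterns. The value at a point $x$ is given by the highest offer defined at $x$ on the path from its home to $\nu$. That path lies in the common tree, so the values agree too. □

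*Proof of Theorem 5.1.* Put $\beta_\nu=a_\nu+w$. Let $\mathcal B$ be the set of concepts with at most $\beta_\nu$ ones in $X_\nu$ for every $\nu$, and define
$$V=\{g\in\mathcal B: g\text{ extends no forbidden pattern}\}.$$
Then $\operatorname{rad}(V)\le\sum_\nu\beta_\nu=O(m)$, and each $\beta_\nu$ is $O(b)$.

*Every outcome belongs to $V$.* Let $g$ be the outcome of a run. By (R1), $g\in\mathcal B$. Suppose $g$ extends a forbidden pattern $\pi'_\nu$, and hence extends $\varphi'_\nu$. Then $\varphi'_\nu=\varphi_\nu$. For a leaf this is automatic. For an internal node it follows from (R1), (R3) and the distance of the code.

But $g$ disagrees with $\varphi_\nu$ somewhere: at the last point if $\nu$ is the root, and by (R2) otherwise. This is a contradiction.

*The repair dimension.* The adversary builds a run during play. While it treats $\nu$, every live concept disagrees with $\varphi_\nu$ at some unrevealed point, since otherwise that concept would extend $\pi_\nu$. The adversary answers with the label of $\varphi_\nu$ at such a point. It continues until $w_i$ points of the offer remain, where $i$ is the height of $\nu$, and takes these as $S_\nu$.

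Every partial play of this kind extends to a run. The outcome of that run lies in $V$ and is live, so all the answers are legal. There are $n-1$ of them. As $V$ omits the zero concept, (2) gives $\mathrm{PRD}(V)=n-1$.

*The dual Helly number.* Let $\sigma$ be unrealisable. If it has more than $\beta_\nu$ ones in some group, then $\beta_\nu+1$ of them form the required subpattern. Otherwise, extend $\sigma$ by zeros to a concept $g\in\mathcal B$.

Call a group *full* if $g$ has exactly $\beta_\nu$ ones in it. Call a point *movable* if it lies outside $\operatorname{dom}\sigma$ and its group is not full. Let $\pi^1,\dots,\pi^t$ be the distinct forbidden patterns that $g$ extends. They agree wherever they overlap, so their trees are disjoint by Lemma 5.2.

Suppose that each $\pi^j$ has a movable point $x_j$ in its domain. Change all the $x_j$ to $1$, obtaining $g^*$. These points lie in different groups, so $g^*\in\mathcal B$. Also $g^*$ extends $\sigma$, and it extends none of the $\pi^j$.

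Any other forbidden pattern $\pi$ extended by $g^*$ must be defined at some $x_j$, because $g$ does not extend it. The tree of $\pi$ then meets the tree of $\pi^j$, so the two patterns disagree at two points. But $g^*$ disagrees with $\pi^j$ only at $x_j$, so no such $\pi$ exists. Thus $g^*\in V_\sigma$, a contradiction.

Consequently some $\pi^j$ has no movable point. Keep the labels of $\sigma$ on $\operatorname{dom}\pi^j$, together with its ones in the full groups of the tree of $\pi^j$. Any member of $\mathcal B$ with these labels extends $\pi^j$, so this subpattern is unrealisable. By (4) it has $O(n/m)+O(b^2)=O(n/m)$ points. □

Taking $m=\lfloor\sqrt n\rfloor$ gives $\mathrm{PRD}=n-1$ with Ldim and $K$ both $O(\sqrt n)$. Taking $m=\lfloor n^{1-\varepsilon}\rfloor$ gives $\mathrm{PRD}=n-1$ with $K=O(n^\varepsilon)$ and $\mathrm{Ldim}=o(n)$. So even among classes with $\mathrm{PRD}=n-1$, no polynomial in $K$ bounds $n-\mathrm{Ldim}$.

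By Theorem 3.2, the product $\operatorname{rad}(V)K(V)=O(n)$ in Theorem 5.1 is optimal up to a constant. By [5], the product $\mathrm{Ldim}(V)K(V)$ is optimal up to a logarithmic factor.

**Corollary 5.3.** *For integers $1\le r<n$ and $K\ge2$, let $M(n,r,K)$ be the largest PRD of a class on $n$ points with radius at most $r$ and dual Helly number at most $K$.*

1. *If $rK\le n$, then $M(n,r,K)=r(K-1)$.*
2. *For every $\varepsilon\in(0,1]$ there is a constant $C'$ such that $M(n,r,K)=n-1$ whenever $K\ge n^\varepsilon$ and $rK\ge C'n$.*

*Proof.* (1) The upper bound is Theorem 3.2. For the lower bound, take the product of $r$ one-hot classes on $K$ points each, padded with zero coordinates. It has radius at most $r$ and dual Helly number $K$. It is a section of dimension $r(K-1)$, so Theorem 4.1 applies.

(2) The condition $r<n$ excludes the full cube, so $M\le n-1$. If $K\ge n$, the one-hot class gives equality. Since $K>C'$, this case covers any bounded range of $n$ once $C'$ is large.

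Otherwise let $C$ be the constant of Theorem 5.1 for $\varepsilon/2$, and put $m=\lceil Cn/K\rceil$. Then $m\le(C+1)n/K\le n^{1-\varepsilon/2}$ for large $n$. The class of Theorem 5.1 has dual Helly number at most $K$. Its radius is at most $C(C+1)n/K$, which is at most $r$ if $C'\ge C(C+1)$. □

## 6. Large domains

The census in [1] finds $\mathrm{Ldim}<\mathrm{PRD}$ for only $8$ of the $255$ nonempty classes on three points. On large domains this separation is typical, and it is typically domain-minimal.

**Theorem 6.1.** *Let $V$ be a uniformly random subset of $\{0,1\}^n$. With probability tending to $1$ as $n\to\infty$, we have $\mathrm{PRD}(V)=n-1$ and $\mathrm{Ldim}(V)\le n-2$.*

*Proof. The repair dimension.* Let $A(z,x)$ be the event that $z$ and $z\oplus e_x$ are outside $V$, while the other $n-1$ neighbours of $z$ are in $V$. Let $N_{x,b}$ count the vertices $z$ with $z(x)=b$ for which $A(z,x)$ occurs.

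If $N_{x,b}>0$, then Lemma 2.2, applied in a half-cube, gives $\mathrm{PRD}(V_{x,b})\ge n-2$. If this happens for both values of $b$, then (1) gives $\mathrm{PRD}(V)\ge n-1$.

Fix $k$ and consider the $2k$ counts with $x\le k$. Each is a sum of $2^{n-1}$ indicators of probability $2^{-n-1}$. Distinct events with the same centre $z$ are incompatible. An event depends only on the Hamming ball of radius one about its centre. Two such balls with distinct centres share at most two vertices, and they are disjoint unless the centres are within distance two.

In a joint factorial moment of fixed total order $t$, there are therefore $O(n^22^{n(t-1)})$ tuples with overlapping balls, each of probability $O(2^{-nt})$. Their contribution is $o(1)$. The remaining tuples contribute $4^{-t}+o(1)$. By the method of moments [13, Theorem 6.10], the counts converge jointly to independent Poisson variables of mean $1/4$. Hence
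$$\limsup_{n\to\infty}\Pr[\mathrm{PRD}(V)<n-1]\le\big(1-(1-e^{-1/4})^2\big)^k .$$
Now let $k\to\infty$. The value $n$ occurs only for the full cube, and the empty class is equally negligible.

*The Littlestone dimension.* For a subcube $U$ of dimension $j\ge1$, define its *excess* by $e(U)=|V\cap U|-2^{j-1}$. If $\mathrm{Ldim}(V\cap U)\ge j-1$, then $e(U)\ge0$. If also $j\ge2$, then $U$ splits into two halves in each of which $V$ has $\mathrm{Ldim}\ge j-2$. Their excesses are nonnegative and sum to $e(U)$.

Suppose $\mathrm{Ldim}(V)\ge n-1$, and put $k=\lfloor n/2\rfloor$. Starting from the full cube $U_0$, split $k$ times in this way. At step $i$, continue in a half $U_i$ of smaller excess, and call the other half $U_i'$.

By Chebyshev's inequality, $e(U_0)\le n2^{n/2}$ with probability $1-o(1)$. On that event,
$$0\le e(U_i')\le e(U_{i-1})\le n2^{n/2+1-i}\qquad(1\le i\le k).$$

There are at most $(2n)^k$ possible sequences of subcubes. For a fixed sequence the $U_i'$ are disjoint, so their excesses are independent. Each $e(U_i')$ takes any given value with probability at most $2^{-(n-i)/2}$. The interval $[0,n2^{n/2+1-i}]$ contains at most $3n2^{n/2-i}$ integers. Therefore
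$$\Pr[\mathrm{Ldim}(V)\ge n-1]\le o(1)+(2n)^k\prod_{i=1}^k3n2^{-i/2}=o(1)+(6n^2)^k2^{-k(k+1)/4}=o(1).\qquad\square$$

## 7. Verification

The proofs use no computation and have not been machine-checked. Their external inputs are the polytope facts stated in Section 2, the Hoffman–Kruskal theorem in Corollary 4.3, and standard probability estimates in Section 6. The bounds of [4, 5] are used only for comparison, and (2) is recovered from Proposition 3.1 and Theorem 4.2. As a consistency check, the count $2^n$ in Theorem 4.5 agrees with the values $8$, $16$ and $32$ reported in [1] for $n=3,4,5$.
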